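\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,booktabs,amssymb,amsmath,amsthm,algorithm,algorithmic,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tk}{\widetilde{\kappa}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Universal Supports for Sparse Regression via Adaptive Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{Sparse Convex Optimization} one may use more than $s^*$ features, and in return has to match
the best $s^*$-sparse solution. Axiotis and Sviridenko showed how to do this with $O(\kappa s^*)$
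features, where $\kappa$ is the restricted condition number. We ask how many are needed if the
features must be chosen \emph{before} the objective is known. For Linear Regression with a response
from a $d$-dimensional subspace, call a support \emph{universal} if it fits every such response at
least as well as the best $s^*$ features selected for that response. We prove that every design matrix
has a universal support of size at most $(4d-1)s^*$, with no error term and no assumption on the
conditioning, and that $(2d-1)s^*$ features can be necessary. For random supports the expected size
drops to $2ds^*$, and the constant $2$ is optimal. These results extend volumetric spanners to
arbitrarily correlated features. We also give a deterministic polynomial time algorithm that finds a
universal support of size $O(d\kappa s^*)$, and show that this product is optimal under the Small-Set
Expansion Hypothesis.
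\end{abstract}

\section{Introduction}

A common reason to want a sparse model is that features are expensive: each one is a sensor to install
or a covariate to collect. This cost is often paid before anyone has decided what to predict. A study
may record $d$ outcomes, and its users may later be interested in any weighted combination of them.
Every combination has its own best features, and we would like to buy one small set that is as good
for all of them.

\paragraph{Sparse Optimization}
For a single convex objective $f$, the task is to find an $s$-sparse $x$ with
$f(x)\le f(x^*)+\epsilon$, where $x^*$ is the best $s^*$-sparse solution. Without assumptions this is
intractable even for very large ratios $s/s^*$ \cite{Nat95,FKT15}. In terms of the restricted condition
number $\kappa$, the classical greedy analyses give a ratio of $O(\kappa\log\frac1\epsilon)$ or
$O(\kappa^2)$ \cite{Nat95,SSZ10}. Axiotis and Sviridenko \cite{AS20,AS22} obtained $O(\kappa)$. Their
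algorithm, Adaptively Regularized Hard Thresholding (ARHT), adds a ridge penalty to $f$ and learns
which coordinates to exempt from it. Lin, Mirrokni and Woodruff \cite{LMW26} proved that the linear
dependence on $\kappa$ is necessary under the Small-Set Expansion Hypothesis (SSEH). The ratio in
\cite{AS20} depends on neither $\epsilon$ nor the number of features, and this is the property that
we want to keep.

\paragraph{Universal Supports}
Fix a design matrix $A\in\R^{m\times n}$ and a $d$-dimensional subspace $\cB\subseteq\R^m$ of responses,
and let $f_b(x)=\frac12\|Ax-b\|_2^2$. We call $S\subseteq[n]$ \emph{universal} at sparsity $s^*$ if
\begin{equation}\label{eq:universal}
\min_{\mathrm{supp}(x)\subseteq S}f_b(x)\ \le\ \min_{\|x^*\|_0\le s^*}f_b(x^*)
\qquad\text{for all }b\in\cB .
\end{equation}
The support of $x^*$ depends on $b$, while $S$ does not. How large does $S$ have to be?

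Already for $d=2$ and $s^*=1$, each of the $n$ features can be the unique best one for some response.
The union of the optimal supports for a basis of $\cB$ need not be universal
(Section~\ref{sec:lb-fixed}). A net of $\cB$ has size exponential in $d$ and still leaves an error
term. So it is not evident that any bound in terms of $d$ and $s^*$ exists, and we are not aware of
one in the literature.

\subsection{Our work}

We show that a universal support of size at most $(4d-1)s^*$ exists for every $A$ and $\cB$. This is a
special case of a geometric fact (Theorem~\ref{thm:main}):
\begin{quote}
\emph{Every finite family of subspaces of a Euclidean space has fewer than $4d$ members whose sum is
at least as close to each point of $\cB$ as the nearest member of the whole family.}
\end{quote}
The proof finds a ridge regularizer that is in equilibrium with all competing supports at once, and
then rounds it to a support without any loss in the fit.

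Our second result is algorithmic. Let $\tk\le\kappa$ be the variant of the condition number used in
\cite{AS20}. A greedy algorithm finds a universal support of size $O(d\tk s^*)$ in deterministic
polynomial time (Theorem~\ref{thm:greedy}). Both bounds are tight up to constants, as summarized in
Table~\ref{tab}. Thus the factor $d$ is the cost of not knowing the response, and the factor $\kappa$
is only the cost of efficient computation.

\begin{table}[h]
\caption{\label{tab}Worst-case size of a universal support}
\begin{center}\small
\begin{tabular}{lll}
\toprule
Setting & Upper bound & Lower bound\\
\midrule
Fixed support & $(4d-1)s^*$ (Theorem~\ref{thm:main}) & $(2d-1)s^*$ (Lemma~\ref{lem:lb-fixed})\\
Random support & $2ds^*$ (Corollary~\ref{cor:random}) & $(2-o(1))d$ for $s^*=1$ (Lemma~\ref{lem:lb-random})\\
Polynomial time & $O(d\tk s^*)$ (Theorem~\ref{thm:greedy}) & $\Omega(d\kappa s^*)$ under SSEH (Theorem~\ref{thm:hard})\\
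\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Comparison to previous work}

\paragraph{Multiple Responses}
Simultaneous greedy pursuit \cite{TGS06} and greedy column subset selection \cite{ABF16} control a loss
summed over the responses, and compare it with one support that all responses share. Dictionary
selection \cite{DK11} lets each response use its own features, but also optimizes a sum. Column-based
matrix reconstruction \cite{BDM14} compares with the best low-rank approximation. All of these lose a
factor in the objective. Guarantee (\ref{eq:universal}) holds for each response separately and loses
nothing.

\paragraph{Volumetric Spanners and Experimental Design}
If the columns of $A$ are orthonormal and $s^*=1$, a universal support is the same thing as a
volumetric spanner, a discrete analogue of a Kiefer--Wolfowitz design \cite{KW60}. This is the closest
earlier work. Hazan and Karnin \cite{HK16} constructed spanners of size $O(d)$, and Bhaskara, Mahabadi
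and Vakilian \cite{BMV23} obtained $3d$, which is better than our constant in that case. See also
\cite{IMOR20}. These arguments use that the information in a set of features is a sum of one matrix per
feature. For correlated features there is no such formula, and a set can be worth much more or much
less than the sum of its parts. Theorem~\ref{thm:main} shows that $O(d)$ suffices regardless.

\paragraph{Techniques}
The idea of lifting a ridge penalty where it favors a competitor comes from \cite{AS20}. Relaxing a
selection of correlated observations to ridge weights is the virtual noise method of \cite{MP03}. Our
rounding uses the barrier method of \cite{BSS12}, in the form for principal submatrices given by
Ravichandran \cite{Rav16}. The new ingredients are the equilibrium of Lemma~\ref{lem:equilibrium} and
the fact that its tight constraints bound the barrier potential by $2d$.

\paragraph{Runtime discussion}
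The proof of Theorem~\ref{thm:main} uses Brouwer's theorem. Theorem~\ref{thm:constructive} is a
constructive version, with a larger constant and an additive error $\epsilon$. It needs no condition
number and takes time $n^{O(s^*)}\mathrm{poly}(m,\log\frac1\epsilon)$, where the exponent does not
depend on $d$. Algorithm~\ref{alg} is polynomial in all parameters and has no additive error.

\begin{remark}
We do not determine the best constant for fixed supports, which lies between $2$ and $4$. Also, in
contrast to \cite{AS20}, our results are only for Linear Regression. Section~\ref{sec:lb-convex} shows
that they fail for general convex functions, even if $\kappa$ is close to $1$.
\end{remark}

\section{Preliminaries}

Norms without a subscript are Euclidean, and $\succeq$ is the positive semidefinite order. The columns
of $A$ are $a_1,\dots,a_n$. We write $P_V$ for the orthogonal projection onto a subspace $V$, and $P_S$
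for the one onto $\spn\{a_i:i\in S\}$. The columns of $B\in\R^{m\times d}$ are a basis of $\cB$, and
$d\ge1$.

\begin{definition}[Gain matrix]
The \emph{gain} of a subspace $V$ is $G(V)=B^\top P_VB$. Since
$\dist(B\theta,V)^2=\|B\theta\|^2-\theta^\top G(V)\theta$, we have $G(V)\succeq G(V')$ exactly when
$\dist(b,V)\le\dist(b,V')$ for all $b\in\cB$.
\end{definition}

\begin{definition}[Regularized gain]
For an $m\times m$ matrix $C\succeq0$, the \emph{regularized gain} and the \emph{degrees of freedom} are
\[ G_C=B^\top C(I+C)^{-1}B=B^\top B-B^\top(I+C)^{-1}B,\qquad \df(C)=\tr\left(C(I+C)^{-1}\right). \]
\end{definition}
The map $C\mapsto G_C$ is continuous, and it is monotone and concave with respect to $\succeq$. It is
the gain of ridge regression, because for $C=YY^\top$
\begin{equation}\label{eq:ridge}
b^\top(I+C)^{-1}b=\min_z\left\{\|b-Yz\|^2+\|z\|^2\right\}.
\end{equation}
The longer a column of $Y$ is, the less it is regularized.

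\begin{definition}[Restricted Condition Number \cite{AS20}]
Let $\rho_s^+$ and $\rho_s^-$ be the maximum and the minimum of $\|Ax\|^2$ over $s$-sparse unit vectors.
For output sparsity $s$, we set $\kappa=\rho^+_{s+s^*}/\rho^-_{s+s^*}$ and $\tk=\rho_2^+/\rho^-_{s+s^*}$.
\end{definition}

\begin{lemma}[Volumetric spanners (Theorem~3.6 in \cite{BMV23})]\label{lem:spanner}
Given $\gamma_1,\dots,\gamma_n\in\R^d$, one can find in deterministic polynomial time a set $J$ with
$|J|\le3d$ such that every $\gamma_i$ equals $\sum_{j\in J}\alpha_j\gamma_j$ for some $\alpha$ with
$\|\alpha\|\le1$.
\end{lemma}

\section{Universal Supports via Adaptive Regularization}
\subsection{Overview and Main Theorem}

We first replace the choice of a support by a ridge regression on vectors taken from the competing
subspaces. If a competitor beats the ridge fit on some response, we regularize its fit to that response
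less. If it loses, we regularize that fit more. At an equilibrium of this process no competitor wins,
and every vector still in use comes from a tie. The ties then force the regression to have only $O(d)$
degrees of freedom, however the subspaces are positioned.

\begin{theorem}\label{thm:main}
Let $V_1,\dots,V_N$ and $\cB$ be subspaces of $\R^m$ with $\dim\cB=d$. There is a set
$\mathcal I\subseteq[N]$ with $|\mathcal I|\le4d-1$ such that
\[ \dist\Big(b,\sum_{i\in\mathcal I}V_i\Big)\le\min_{i\in[N]}\dist(b,V_i)\qquad\text{for all }b\in\cB. \]
In particular, every design matrix has a universal support of size at most $(4d-1)s^*$.
\end{theorem}

The following definition records what we need from the ties.

\begin{definition}[Balanced vectors]
Vectors $y_1,\dots,y_p$ with $C=\sum_jy_jy_j^\top$ are \emph{balanced} if for each $j$ there is a
$\theta_j\in\R^d$ such that
$\langle y_j,B\theta_j\rangle=\|y_j\|^2\ge\theta_j^\top G_C\theta_j$.
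\end{definition}

The theorem rests on two lemmas, proved in Sections~\ref{sec:equilibrium} and~\ref{sec:rounding}.

\begin{lemma}[Equilibrium]\label{lem:equilibrium}
For every $\delta>0$ there are balanced vectors $y_1,\dots,y_p\in V_1\cup\dots\cup V_N$ such that
$C=\sum_jy_jy_j^\top$ satisfies $G_C+\delta I\succeq G(V_i)$ for all $i\in[N]$.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:rounding}
Let $y_1,\dots,y_p\in\R^m$ and $C=\sum_jy_jy_j^\top$. There is a set $J\subseteq[p]$ such that
\[ G(\spn\{y_j:j\in J\})\succeq G_C\qquad\text{and}\qquad |J|\le2d+2\df(C). \]
If the vectors are balanced, then in addition $|J|\le4d-1$ and $\df(C)\le2d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:rounding} to the vectors of Lemma~\ref{lem:equilibrium}, and for each $j\in J$
pick a subspace $V_i$ that contains $y_j$. This gives at most $4d-1$ subspaces whose sum $V$ satisfies
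$G(V)+\delta I\succeq G(V_i)$ for all $i$. There are finitely many subfamilies, so one of them occurs
along a sequence $\delta\to0$, and it satisfies $G(V)\succeq G(V_i)$ for all $i$. For the last claim,
let the $V_i$ be the spans of all sets of at most $s^*$ columns of $A$.
\end{proof}

\subsection{Finding the Equilibrium}\label{sec:equilibrium}

\begin{proof}[Proof of Lemma~\ref{lem:equilibrium}]
Let $\mathcal D$ be the compact convex set of $d\times d$ positive semidefinite matrices with trace at
most $2d/\delta$. For $\Omega=(\Omega_1,\dots,\Omega_N)\in\mathcal D^N$ define
\[ C(\Omega)=\sum_iP_{V_i}B\Omega_iB^\top P_{V_i},\qquad F_i(\Omega)=G_{C(\Omega)}+\delta I-G(V_i). \]
We use the standard existence argument for variational inequalities \cite{HS66}. The map that replaces
each $\Omega_i$ by the Euclidean projection of $\Omega_i-F_i(\Omega)$ onto $\mathcal D$ is continuous,
so it has a fixed point $\Omega$ by Brouwer's theorem. Writing $C=C(\Omega)$ and $F_i=F_i(\Omega)$,
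this means that
\begin{equation}\label{eq:vi}
\langle F_i,\Omega'-\Omega_i\rangle\ge0\qquad\text{for all }i\in[N]\text{ and }\Omega'\in\mathcal D.
\end{equation}
Decompose $\Omega_i=\sum_{l=1}^d\theta_{il}\theta_{il}^\top$ and let $y_{il}=P_{V_i}B\theta_{il}\in V_i$.
Then $C=\sum_{i,l}y_{il}y_{il}^\top$, and each pair $(\theta,y)=(\theta_{il},y_{il})$ satisfies
\begin{equation}\label{eq:proj}
\langle y,B\theta\rangle=\|y\|^2=\theta^\top G(V_i)\theta.
\end{equation}

We claim that the trace constraints are not tight. Since $C\succeq yy^\top$, monotonicity gives
\[ \theta^\top G_C\theta\ge\frac{\langle y,B\theta\rangle^2}{1+\|y\|^2}
=\frac{\|y\|^4}{1+\|y\|^2}\ge\|y\|^2-1=\theta^\top G(V_i)\theta-1. \]
Summing over $l$, we get $\langle F_i,\Omega_i\rangle\ge\delta\tr\Omega_i-d$. On the other hand,
(\ref{eq:vi}) with $\Omega'=0$ gives $\langle F_i,\Omega_i\rangle\le0$. Hence $\tr\Omega_i\le d/\delta$.

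We may therefore take $\Omega'=\Omega_i+vv^\top$ in (\ref{eq:vi}) for every short enough $v$. This
shows $F_i\succeq0$, which is the required domination. Together with
$\langle F_i,\Omega_i\rangle\le0$, it also gives $\theta_{il}^\top F_i\theta_{il}=0$ for all $i,l$. By
(\ref{eq:proj}) this reads $\|y_{il}\|^2=\theta_{il}^\top G_C\theta_{il}+\delta\|\theta_{il}\|^2$, so
the vectors are balanced.
\end{proof}

\subsection{Rounding the Regularizer}\label{sec:rounding}

Fix $C=\sum_jy_jy_j^\top$. If a symmetric matrix $Q$ is positive definite on a subspace $U$, define the
potential $\Phi(Q,U)=\tr(Q_U^{-1}C_U)$, where $Q_U,C_U$ are the restrictions of the two quadratic forms
to $U$. It does not depend on the basis of $U$. The next lemma is a version of
\cite[Proposition~3.4]{Rav16}, and we prove it in Appendix~\ref{app:barrier}.

\begin{lemma}[Barrier step]\label{lem:barrier}
Suppose that $Q$ is positive definite on $U$ and $\Phi(Q,U)<\varphi$. Then $Q'=Q-C/\varphi$ is positive
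definite on $U$, and $\Phi(Q',U\cap y_j^\perp)<\varphi$ for some $j$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rounding}]
Let $H$ be the span of all the $y_j$. Replacing $B$ by $P_HB$ changes neither $G_C$, nor the products
$\langle y_j,B\theta\rangle$, nor the gain of any subspace of $H$. All of these vanish on the kernel of
$P_HB$, so we may also restrict $\theta$ to the orthogonal complement of that kernel. Let $r\le d$ be
its dimension. If $r=0$ we take $J=\emptyset$, and balanced vectors are all zero. Otherwise we work
inside $H$, where $C\succ0$ and $B$ is injective. The $r\times r$ matrices
\[ G=G_C,\qquad M=B^\top(I+C)^{-1}B \]
are then positive definite, and $G+M=B^\top B$.

\paragraph{Step 1: A sufficient condition.}
Let $L=I-BM^{-1}B^\top$. Suppose that $L$ is positive definite on $V^\perp$, for a subspace
$V\subseteq H$. For any $\theta$, the residual $h=B\theta-P_VB\theta$ lies in $V^\perp$, so
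\[ \|h\|^4=\langle B^\top h,\theta\rangle^2\le(h^\top BM^{-1}B^\top h)(\theta^\top M\theta)
\le\|h\|^2\,\theta^\top M\theta. \]
Hence $B^\top B-G(V)\preceq M$, that is, $G(V)\succeq G$.

\paragraph{Step 2: The spectrum of $L$ relative to $C$.}
Multiplying out and using $B^\top B=G+M$ shows that $L^{-1}=I-BG^{-1}B^\top$. Consider
\[ K=C^{1/2}L^{-1}C^{1/2}=C-C^{1/2}BG^{-1}B^\top C^{1/2}. \]
For $z=C^{1/2}(I+C)^{-1}B\theta$ we have $B^\top C^{1/2}z=G\theta$, and so
\[ Kz=Cz-C^{1/2}B\theta=Cz-(I+C)z=-z. \]
Thus $-1$ is an eigenvalue of multiplicity at least $r$. As $C\succ0$ and $C-K$ is positive
semidefinite of rank $r$, the remaining $\dim H-r$ eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ satisfy,
by Weyl's inequalities,
\begin{equation}\label{eq:weyl}
0<\lambda_{r+i}(C)\le\sigma_i\le\lambda_i(C),
\end{equation}
where $\lambda_i(C)$ is the $i$-th largest eigenvalue. The matrix
$C^{-1/2}(L+2C)C^{-1/2}=K^{-1}+2I$ has the eigenvalue $1$ with multiplicity $r$, and the eigenvalues
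$2+1/\sigma_i$. Therefore $L+2C\succ0$ and
\[ \Phi_0:=\Phi(L+2C,H)=r+\sum_i\frac{\sigma_i}{1+2\sigma_i}\le d+\df(C). \]

\paragraph{Step 3: Choosing $J$.}
Let $q=\lfloor2\Phi_0\rfloor$ and $\varphi=(q+1)/2>\Phi_0$. We apply Lemma~\ref{lem:barrier} $q$ times,
starting from $(L+2C,H)$. Let $J$ be the set of chosen indices and $V=\spn\{y_j:j\in J\}$. Then
$L+(2-q/\varphi)C=L+C/\varphi$ is positive definite on $V^\perp$, with potential below $\varphi$. By the
first claim of Lemma~\ref{lem:barrier}, $L$ is positive definite on $V^\perp$. Step 1 gives
$G(V)\succeq G$, and $|J|\le2\Phi_0\le2d+2\df(C)$.

\paragraph{Step 4: Balanced vectors.}
By Cauchy--Schwarz and the definition of balanced vectors,
\[ \|y_j\|^4=\langle B^\top y_j,\theta_j\rangle^2
\le(y_j^\top BG^{-1}B^\top y_j)(\theta_j^\top G\theta_j)
\le(y_j^\top BG^{-1}B^\top y_j)\,\|y_j\|^2. \]
So $y_j^\top L^{-1}y_j\le0$ for all $j$, and
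\[ \sum_i\sigma_i-r=\tr K=\sum_jy_j^\top L^{-1}y_j\le0. \]
It follows that $\Phi_0<2r$, and hence $|J|\le\lfloor2\Phi_0\rfloor\le4d-1$. Finally, (\ref{eq:weyl})
gives $\df(C)\le r+\sum_i\lambda_{r+i}(C)\le2r$.
\end{proof}

\subsection{Corollaries}

Rounding the same equilibrium at random halves the size. The identity for determinantal sampling that
we use is known, see \cite{DKM20}.

\begin{corollary}[Random supports]\label{cor:random}
For every $A$, $\cB$ and $s^*$ there is a random set $S$ with $\E|S|\le2ds^*$ such that
\begin{equation}\label{eq:random}
\E\min_{\mathrm{supp}(x)\subseteq S}f_b(x)\le\min_{\|x^*\|_0\le s^*}f_b(x^*)\qquad\text{for all }b\in\cB.
\end{equation}
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:equilibrium} to the spans of at most $s^*$ columns, and let $Y$ have columns
$y_j$. Sample $J\subseteq[p]$ with probability $\det(Y_J^\top Y_J)/\det(I+C)$. Differentiating
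$\sum_Jt^{|J|}\det(Y_J^\top Y_J)=\det(I+tC)$ at $t=1$ gives $\E|J|=\df(C)\le2d$. The Gram determinant
of $(Y_J,b)$ is $\det(Y_J^\top Y_J)\dist(b,\spn Y_J)^2$. Summing over $J$, we get for $b=B\theta$
\[ \E\dist(b,\spn Y_J)^2=\frac{\det(I+C+bb^\top)-\det(I+C)}{\det(I+C)}=\|b\|^2-\theta^\top G_C\theta. \]
Replace each sampled $y_j$ by at most $s^*$ columns whose span contains it. Then (\ref{eq:random}) holds
up to an error $\delta\|\theta\|^2/2$. The distributions on subsets of $[n]$ form a compact set, so we
can take a limit as $\delta\to0$.
\end{proof}

The next two corollaries restate Theorem~\ref{thm:main} in statistical terms. Neither assumes any
independence between observations.

\begin{corollary}[Sensor selection]
Let $\Theta\in\R^d$ and $Z_1,\dots,Z_N$ be jointly Gaussian random vectors. There is a set $\mathcal I$
with $|\mathcal I|\le4d-1$ such that
$\mathrm{Cov}(\Theta\mid Z_j,\,j\in\mathcal I)\preceq\mathrm{Cov}(\Theta\mid Z_i)$ for all $i\in[N]$.
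\end{corollary}
\begin{proof}
The centered coordinates of all the vectors span a Euclidean space, with covariance as the inner
product. Let $\cB$ and $V_i$ be the spans of the coordinates of $\Theta$ and $Z_i$. Conditional
variances are squared distances in this space.
\end{proof}

\begin{corollary}[Designs with correlated errors]
Let $Z_i=\langle\gamma_i,\beta\rangle+\xi_i$ for $i\in[n]$, where $\beta\in\R^d$ is unknown and $\xi$
has mean zero and a known covariance $\Sigma\succ0$. There is a set $S$ with $|S|\le4d-1$ such that
every $\langle\gamma_i,\beta\rangle$ has a linear unbiased estimator that uses only $(Z_j)_{j\in S}$
and has variance at most $\mathrm{Var}(Z_i)$.
\end{corollary}
\begin{proof}
Let $A=\Sigma^{1/2}$ and define $B$ by $B^\top a_i=\gamma_i$. Let $S$ be universal for the range of $B$
at sparsity $1$. Then $|\langle\gamma_i,\theta\rangle|\le\|a_i\|\,\|P_SB\theta\|$ for all $\theta$. So
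the functional $P_SB\theta\mapsto\langle\gamma_i,\theta\rangle$ is represented by a vector $Ac$ with
$\mathrm{supp}(c)\subseteq S$ and $\|Ac\|\le\|a_i\|$. This means that $\sum_jc_j\gamma_j=\gamma_i$ and
$c^\top\Sigma c\le\Sigma_{ii}$, and the estimator is $\sum_jc_jZ_j$.
\end{proof}

Finally, the fixed point can be replaced by a sequence of convex programs. The proof of the following
theorem is in Appendix~\ref{app:constructive}.

\begin{theorem}[Constructive version]\label{thm:constructive}
In the setting of Theorem~\ref{thm:main} and for $0<\epsilon<1$, one can find at most $42d$ of the
subspaces whose sum $V$ satisfies $\dist(b,V)^2\le\min_i\dist(b,V_i)^2+\epsilon\|b\|^2$ for all
$b\in\cB$. Apart from $\mathrm{poly}(N,m)$ steps of linear algebra, it suffices to compute feasible
solutions within $0.01$ of optimal for $O(m\log\frac{2N}{\epsilon})$ semidefinite programs of size
$\mathrm{poly}(N,m)$.
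\end{theorem}

\section{Analysis of a Greedy Algorithm for Universal Supports}
\subsection{Overview and Main Theorem}

A step of Orthogonal Matching Pursuit inserts the feature with the largest gradient entry, which
depends on the response. We show that one batch of $O(d)$ features makes half of the progress
guaranteed by that step, for all responses at once. Every response then sees a run of a weak greedy
algorithm, in the spirit of \cite{Tem00}.

Throughout this section we scale $A$ so that $\rho_2^+=1$, and hence $\|a_i\|\le1$ for all $i$. The
inverse in Algorithm~\ref{alg} is taken on the span of the $\gamma_i$.

\begin{algorithm}[h]
\caption{Universal Greedy Selection}\label{alg}
\begin{algorithmic}[1]
\STATE design matrix $A$, basis $B$, output sparsity $s$
\STATE $S^0\leftarrow\emptyset$, \ $T\leftarrow\lfloor s/(6d)\rfloor$
\FOR{$t=0\dots T-1$}
\STATE $E\leftarrow(I-P_{S^t})B$, \ $\gamma_i\leftarrow E^\top a_i$ for all $i\in[n]$
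\STATE $J\leftarrow$ volumetric spanner of $\gamma_1,\dots,\gamma_n$ (Lemma~\ref{lem:spanner})
\WHILE{some $i$ has $\gamma_i^\top(E^\top P_JE)^{-1}\gamma_i>2$}
\STATE $J\leftarrow J\cup\{i\}$
\ENDWHILE
\STATE $S^{t+1}\leftarrow S^t\cup J$
\ENDFOR
\STATE {\bf return} $S^T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
Algorithm~\ref{alg} runs in polynomial time and returns a set of size at most $s$. This set is universal
at sparsity $s^*$ as long as $s\ge6d\lceil8\tk s^*\rceil$.
\end{theorem}

\subsection{Progress Lemma and Theorem Proof}

\begin{lemma}[Batch Progress Lemma]\label{lem:batch}
In every iteration of Algorithm~\ref{alg}, the final set $J$ has size at most $6d$ and satisfies
$\|P_JE\theta\|^2\ge\frac12\|A^\top E\theta\|_\infty^2$ for all $\theta\in\R^d$.
\end{lemma}
\begin{proof}
Both sides depend only on the projection of $\theta$ onto the span of the $\gamma_i$, so we may assume
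that this span is $\R^d$. Let $J_0$ be the spanner. After a linear change of the variable $\theta$,
which does not affect the test in Line 6, we have $\sum_{j\in J_0}\gamma_j\gamma_j^\top=I$. The spanner
property then gives $\|\gamma_i\|\le1$ for all $i$.

Let $W_J=E^\top P_JE$. We use $\tr W_J^{-1}$ as a potential. The matrix
$X=\sum_{j\in J_0}a_j\gamma_j^\top$ satisfies $E^\top X=I$ and $P_{J_0}X=X$. So for all $\theta$ and $v$,
\[ \langle\theta,v\rangle=\langle P_{J_0}E\theta,Xv\rangle\le(\theta^\top W_{J_0}\theta)^{1/2}\|Xv\|. \]
Hence $W_{J_0}\succ0$ and $W_{J_0}^{-1}\preceq X^\top X$. The matrix with rows $\gamma_j^\top$,
$j\in J_0$, has orthonormal columns, and so
\[ \tr W_{J_0}^{-1}\le\|X\|_F^2\le\sum_{j\in J_0}\|a_j\|^2\le3d. \]

Now suppose that Line 7 turns $J$ into $J'=J\cup\{i\}$. Then $W_{J'}\succeq W_J$. Also
$W_{J'}\succeq\gamma_i\gamma_i^\top$ because $\|a_i\|\le1$, and so
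$\gamma_i^\top W_{J'}^{-1}\gamma_i\le1$. Using $\|\gamma_i\|\le1$, we get
\[ \tr\left(W_J^{-1}-W_{J'}^{-1}\right)\ge\gamma_i^\top\left(W_J^{-1}-W_{J'}^{-1}\right)\gamma_i>1. \]
The loop therefore makes fewer than $3d$ insertions. When it stops,
$\langle\gamma_i,\theta\rangle^2\le2\,\theta^\top W_J\theta$ for all $i$ and $\theta$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
The size and the runtime follow from Lemmas~\ref{lem:spanner} and~\ref{lem:batch}. Fix $b=B\theta$ and
an $s^*$-sparse $x^*$ with support $S^*$. Let $x^t$ minimize $f_b$ on $S^t$, and put
\[ \Delta_t=f_b(x^t)-f_b(x^*),\qquad\tau_t=\|\nabla f_b(x^t)\|_\infty. \]
In iteration $t$ the residual $b-Ax^t$ equals $E\theta$. By Lemma~\ref{lem:batch},
\begin{equation}\label{eq:progress}
\Delta_t-\Delta_{t+1}=\tfrac12\|P_{S^{t+1}}E\theta\|^2\ge\tfrac12\|P_JE\theta\|^2\ge\tfrac14\tau_t^2.
\end{equation}
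The gradient vanishes on $S^t$, and $x^t-x^*$ is $(s+s^*)$-sparse. As $\rho^-_{s+s^*}=1/\tk$, we get
\[ \Delta_t\le\langle\nabla f_b(x^t),x^t-x^*\rangle-\frac{\|x^t-x^*\|^2}{2\tk}
\le\sum_{i\in S^*\setminus S^t}|x_i^*|\Big(\tau_t-\frac{|x_i^*|}{2\tk}\Big)\le h(\tau_t), \]
where $h(\tau)=\sum_{i\in S^*}|x_i^*|\max\{0,\tau-|x_i^*|/(2\tk)\}$.

Suppose that $\Delta_T>0$. Then all $\Delta_t$ and $\tau_t$ are positive. The function $h$ is continuous
and strictly increasing where it is positive, so it has an inverse on $(0,\infty)$, and
$h^{-1}(u)\le\tau_t$ for $0<u\le\Delta_t$. By (\ref{eq:progress}) and the substitution $u=h(\tau)$,
\[ \frac T4\le\sum_{t=0}^{T-1}\frac{\Delta_t-\Delta_{t+1}}{\tau_t^2}
<\int_0^\infty\frac{du}{h^{-1}(u)^2}
=\sum_{i\in S^*}|x_i^*|\int_{|x_i^*|/(2\tk)}^\infty\frac{d\tau}{\tau^2}\le2\tk s^*. \]
This contradicts $T\ge8\tk s^*$. So $f_b(x^T)\le f_b(x^*)$ for all $b$ and $x^*$.
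\end{proof}

\section{Lower Bounds}

\subsection{$(2d-1)s^*$ lower bound for fixed supports}\label{sec:lb-fixed}

\begin{lemma}\label{lem:lb-fixed}
For all $d,s^*\ge1$ there is an instance with $(2d-1)s^*$ features in which no proper subset of the
features is universal.
\end{lemma}
\begin{proof}
Let $p=2d-1$, and let $\Pi$ be an orthogonal projection of rank $d$ on $\R^p$ whose diagonal entries
all equal $d/p$. It exists by the Schur--Horn theorem. We work in
$\R^p\oplus(\R^p\otimes\R^{s^*})$, with $\cB=\mathrm{range}(\Pi)\oplus\{0\}$ and features
\[ a_{j,l}=\left(e_j,\ \sqrt d\;e_j\otimes(s^*e_l-\vec1)\right),\qquad j\in[p],\ l\in[s^*]. \]
Suppose that $S$ omits $(j,l)$. Take $b=(\Pi e_j,0)$, for which $b_j=\|b\|^2=d/p$. The $s^*$ features
with first index $j$ sum to $s^*(e_j,0)$, so they leave a squared residual of at most
$\|b\|^2-b_j^2=\frac{d-1}{d}b_j^2$. Now let $x$ be supported on $S$, and let $u=\sum_{l'}x_{j,l'}$.
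Coordinate $j$ of $Ax$ equals $u$, and coordinate $(j,l)$ equals $-\sqrt d\,u$. Hence
\[ \|Ax-b\|^2\ge(u-b_j)^2+du^2\ge\frac d{d+1}b_j^2>\frac{d-1}db_j^2.\qedhere \]
\end{proof}

\subsection{$(2-o(1))d$ lower bound for random supports}

The constant in Corollary~\ref{cor:random} cannot be improved. The proof uses a Gaussian instance and is
given in Appendix~\ref{app:random}.

\begin{lemma}\label{lem:lb-random}
For every $\epsilon>0$ and all large enough $d$, there is an instance with $s^*=1$ in which every random
set $S$ that satisfies (\ref{eq:random}) has $\E|S|\ge(2-\epsilon)d$.
\end{lemma}

\subsection{$\Omega(d\kappa s^*)$ lower bound for polynomial time algorithms}

By SSEH we mean the randomized exact-volume version in \cite[Hypothesis~2.1]{LMW26}. We use the
following form of their hardness result.

\begin{lemma}[Lemmas~3.1, 3.2 and Theorem~4.1 in \cite{LMW26}]\label{lem:lmw}
Assume SSEH, and fix rationals $c>0$ and $\ell\ge1$ with $\ell/(\frac12+c)<1/c$. Consider rational
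inputs $A,b,\nu$ and $s^*$, where the spectrum of $A^\top A$ lies in $[c,c+2]$. No randomized polynomial
time algorithm distinguishes with probability $2/3$ between the following cases: some $s^*$-sparse $x$
has $\|Ax-b\|^2\le\nu$, or every $\ell s^*$-sparse $x$ has $\|Ax-b\|^2>\nu$.
\end{lemma}
The gap proved there is
$s^*\big(\frac1{\vartheta^2+c}-\frac\vartheta c-\frac{\ell}{(1-\vartheta)^2/2+c}\big)$ for any rational
$0<\vartheta<\frac1{2\ell}$, and our condition on $\ell$ makes it positive for small $\vartheta$.

\begin{theorem}\label{thm:hard}
Assume SSEH, and fix $d\ge1$ and a rational $\kappa\ge17$. No randomized polynomial time algorithm finds,
with probability $2/3$, a universal support of size at most $\frac{\kappa-1}4ds^*$ on all instances in
which $A^\top A$ has condition number at most $\kappa$.
\end{theorem}
Note that such a support always exists, by Theorem~\ref{thm:main}.
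\begin{proof}
Take an instance of Lemma~\ref{lem:lmw} with $c=\frac2{\kappa-1}$ and $\ell=\frac1{2c}=\frac{\kappa-1}4$.
Run the algorithm on the block diagonal design $I_d\otimes A$, whose Gram matrix has condition number at
most $1+2/c=\kappa$, with $B=I_d\otimes b$. Some block contains at most $\ell s^*$ of the returned
features. Apply (\ref{eq:universal}) to the response that equals $b$ in this block and $0$ elsewhere.
It shows that these features fit $b$ at least as well as any $s^*$ columns of $A$. Comparing their
squared residual with $\nu$ distinguishes the two cases.
\end{proof}

\subsection{$\Omega(n)$ lower bound for general convex functions}\label{sec:lb-convex}

Up to additive constants, the objectives $f_b$ are obtained from one convex quadratic by subtracting
linear functions from a space of dimension at most $d$. The quadratic cannot be replaced by a general
well-conditioned function.

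\begin{lemma}
For all $n$ and $\epsilon>0$ there is a smooth convex function $g$ of $x_0,\dots,x_n$, with condition
number at most $1+\epsilon$, that has the following property. Any support that matches the best
$2$-sparse value of $g(x)-\theta x_0$ for all $\theta\in\R$ contains $[n]$.
\end{lemma}
\begin{proof}
Let $\psi$ be smooth and supported in $(-\frac12,\frac12)$ with $\psi(0)=1$, and let
\[ g(x)=\tfrac12\|x\|^2-\eta\sum_{j=1}^n\psi(x_0-j)\sin x_j. \]
Near any point at most one summand is non-zero. So the Hessian is within $O(\eta)$ of $I$, and a small
$\eta>0$ gives the required condition number. For $\theta=j$, the gradient of $g(x)-\theta x_0$ at
$je_0$ is $-\eta e_j$. Hence $je_0$ is optimal among all $x$ with $x_j=0$, and the support $\{0,j\}$
does strictly better.
\end{proof}

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}
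\begin{proof}
Let $\mu_i\ge0$ be the eigenvalues of $Q_U^{-1}C_U$. Their sum is below $\varphi$, so each of them is,
and $Q'$ is positive definite on $U$. Choose coordinates on $U$ in which $Q'$ is the identity, and let
$z_j$ represent the functional $\langle y_j,\cdot\rangle$ in them. Then $Z=\sum_jz_jz_j^\top$ has
eigenvalues $\nu_i$ that satisfy $\mu_i=\nu_i/(1+\nu_i/\varphi)$. If $Z=0$, any $j$ works. Otherwise,
averaging with weights $\|z_j\|^2$ shows that some $z_j\ne0$ has
$z_j^\top Zz_j/\|z_j\|^2\ge\tr Z^2/\tr Z$. For this $j$,
\[ \Phi(Q',U\cap y_j^\perp)=\tr Z-\frac{z_j^\top Zz_j}{\|z_j\|^2}\le\frac{(\tr Z)^2-\tr Z^2}{\tr Z}. \]
The right side is below $\varphi$, because Cauchy--Schwarz gives
\[ (\tr Z)^2\le\Big(\sum_i\mu_i\Big)\Big(\sum_i\nu_i(1+\nu_i/\varphi)\Big)<\varphi\tr Z+\tr Z^2.\qedhere \]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:constructive}}\label{app:constructive}
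\begin{proof}
Take $B$ with orthonormal columns. Let $\mathcal K$ be the cone of sums $\sum_iC_i$, where $C_i\succeq0$
has range in $V_i$, and let
\[ \mathcal F=\{C\in\mathcal K:\ G_C+\epsilon I\succeq G(V_i)\text{ for all }i\}. \]
By Schur complements these constraints are linear matrix inequalities. They hold strictly at
$C^0=\frac2\epsilon\sum_iP_{V_i}$. Starting from $C^0$, we run the log-det heuristic of \cite{FHB03}:
while $\df(C)\ge20d$, set $R=(I+C)^{-1}$ and replace $C$ by a matrix $C'\in\mathcal F$ that minimizes
$\tr(RC')$ up to an additive $0.01$. We will show that in each iteration
\begin{equation}\label{eq:sdp}
\min_{C'\in\mathcal F}\tr(RC')\le\df(C)-\tfrac19.
\end{equation}
Since $\df(C)=\tr(RC)$, concavity then implies that $\log\det(I+C)$ decreases by at least $0.1$. This
quantity is non-negative and starts at no more than $m\log(1+2N/\epsilon)$, which bounds the number of
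iterations. At the end we decompose each $C_i$ into rank-one terms and apply Lemma~\ref{lem:rounding},
whose proof is an algorithm. It selects at most $2d+40d$ vectors.

By Slater's condition, the left side of (\ref{eq:sdp}) equals $\inf_{C'\in\mathcal K}\Lambda(C')$ for
a Lagrangian $\Lambda$ with multipliers $\Omega_i\succeq0$. Split the multipliers into terms
$\theta_j\theta_j^\top$. If term $j$ comes from $\Omega_i$, let $b_j=B\theta_j$ and $y_j=P_{V_i}b_j$. Then
\[ \Lambda(C')=\tr(RC')-\sum_j\left(\theta_j^\top G_{C'}\theta_j+\epsilon\|\theta_j\|^2-\|y_j\|^2\right). \]
As $C$ is feasible, $\Lambda(C)=\df(C)-\zeta$ with $\zeta\ge0$. Let $\Gamma=\sum_jb_j^\top RCRb_j$.

\paragraph{Case 1: $\zeta\ge1$.} Take $C'=C$.

\paragraph{Case 2: $\Gamma\le9d$.} Take $C'=C/2$. The inequality
$\frac u{1+u}-\frac u{2+u}\le\frac u{(1+u)^2}$ for $u\ge0$ gives $G_C-G_{C/2}\preceq B^\top RCRB$. So
$\Lambda(C')\le\frac12\df(C)+\Gamma\le\df(C)-1$.

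\paragraph{Case 3: $\zeta<1$ and $\Gamma>9d$.} Let $v=\Gamma+\sum_j\|y_j-CRb_j\|^2>9d$, and take
$C'=C+D$ with $D=\frac1{3v}\sum_jy_jy_j^\top$. Apply (\ref{eq:ridge}) to $y_j$, with $Y=C^{1/2}$ and
$z=C^{1/2}Rb_j$. This gives $\sum_jy_j^\top Ry_j\le v$, so $\tr(RD)\le\frac13$. By the Woodbury identity,
\[ R-(I+C+D)^{-1}=RD^{1/2}(I+D^{1/2}RD^{1/2})^{-1}D^{1/2}R\succeq\tfrac34RDR. \]
Therefore $\Lambda(C')\le\df(C)+\frac13-\frac1{4v}\|X\|_F^2$, where $X_{jl}=\langle y_j,Rb_l\rangle$.
Expanding with $CR=I-R$ and $\langle y_j,b_j\rangle=\|y_j\|^2$, we find
\[ 2X_{jj}=\|y_j-CRb_j\|^2+b_j^\top RCRb_j+\|y_j\|^2-\theta_j^\top G_C\theta_j. \]
So $2\tr X\ge v-\zeta\ge\frac89v$. The rank of $X$ is at most $d$, and hence
$\|X\|_F^2\ge(\tr X)^2/d\ge\frac{16v^2}{81d}$. We conclude that
$\Lambda(C')\le\df(C)+\frac13-\frac{4v}{81d}\le\df(C)-\frac19$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lb-random}}\label{app:random}
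\begin{proof}
Fix $0<\eta<\min\{1,\epsilon/2\}$ and let $d\to\infty$. Let $n=\lceil d^{3/2}\rceil$, and let
$U\in\R^{d\times n}$ have independent $N(0,1/d)$ entries and columns $u_j$. We take
$a_j=(u_j,\sqrt\eta\,e_j)$ and $\cB=\R^d\oplus\{0\}$. Define
\[ q(S)=\frac1d\tr\left(\eta I+U_SU_S^\top\right)^{-1}. \]

We first estimate $q(S)$ for all $S$ at once. It is the average of $1/(\eta+\sigma^2)$ over the $d$
singular values $\sigma$ of $U_S$, padded with zeros. By the Hoffman--Wielandt inequality it is an
$O_\eta(1/d)$-Lipschitz function of the standard Gaussian matrix $\sqrt d\,U$. So it deviates from its
mean by more than $d^{-1/8}$ with probability $e^{-\Omega_\eta(d^{7/4})}$, which allows a union bound
over all $2^n$ sets. The mean is a non-increasing function of $|S|$. By the Marchenko--Pastur theorem
\cite{MP67}, at $|S|=\lfloor\alpha d\rfloor$ it converges to the number $w(\alpha)\in(0,1/\eta]$ given by
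\[ \alpha=(1+w)\left(\tfrac1w-\eta\right). \]
The function $w$ is continuous, convex and decreasing to $0$, so by monotonicity the convergence is
uniform in $\alpha\ge0$. Also $UU^\top\succeq(1-o(1))\frac ndI$ with high probability, as $n/d\to\infty$.
Fix a matrix $U$ that satisfies this and has $q(S)=w(|S|/d)+o(1)$ uniformly in $S$.

By (\ref{eq:ridge}), the squared residual of $(u_j,0)$ on $S$ is
$\eta\,u_j^\top(\eta I+U_SU_S^\top)^{-1}u_j$, while the single feature $a_j$ achieves at most $\eta$.
Summing (\ref{eq:random}) over these $n$ responses gives $\E q(S)\le1+o(1)$. By Jensen's inequality,
$w(\E|S|/d)\le1+o(1)$. Since $w(2-2\eta)=1$ and $w$ is strictly decreasing, we get
$\E|S|\ge(2-2\eta-o(1))d$.
\end{proof}

\end{document}
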